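# A SHARP COMPUTATIONAL THRESHOLD FOR CAUSAL ATTRIBUTION FROM MARKOV VIDEOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal attribution asks how likely an observed outcome would have been under another action. A recent method for video answers this from the first frame by assuming conditionally independent potential outcomes. We study how far the intermediate frames can replace that assumption. Our videos are finite Markov chains of $T$ frames, with an unconfounded binary action, a binary outcome, and noise that is independent across frames. The attribution is then point identified exactly when no frame brings news about the outcome under both actions. Our main result gives the computational limit of using these frames. Suppose the transition table is given and the outcome has probability $1/2$ under each action. Let

$$\gamma=\frac{(\ln 2)^2}{1-(\ln 2)^2}=0.9247\ldots$$

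For all small $\eta,\varepsilon>0$, it is NP-hard to tell whether the identified interval contains $[\varepsilon,1-\varepsilon]$ or has width at most $(\gamma+\eta)/T$. With width $(\gamma-\eta)/T$ instead, and $\varepsilon$ small enough in terms of $\eta$, dynamic programming decides the question in polynomial time.

## 1 INTRODUCTION

An agent that learns from video must often decide whether an action was needed for what followed. Consider a robot that nudges a door, after which the door latches. In its recordings, the door latches half of the time, with or without a nudge. The probability that it would have latched anyway can then be any number in $[0,1]$ (Tian & Pearl, 2000).

The intermediate frames can settle the question. Suppose they show that a nudged door has its fate decided on contact, while an untouched door waits for a later draught. If disturbances at different times are independent, so are the two potential outcomes. The answer is then exactly $1/2$.

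Three lines of work bear on this example. The first assumes conditionally independent potential outcomes (Tian & Wu, 2025). Anonymous (2027) brings this approach to video, conditions on the first frame, and notes that the assumption cannot be checked from recordings. The second derives sharp bounds from mediators. It covers binary chains (Dawid et al., 2024) and queries whose entire record is observed (Zhou & Sun, 2026). The third shows that counterfactual inference is NP-hard even on polytrees (Zaffalon et al., 2024). This leaves open how informative efficiently computable bounds can be.

We keep the target of Anonymous (2027) and replace independence across actions by independence across frames. Our contributions, all for finite Markov videos, are as follows:

- We bound the error of assuming independent potential outcomes, and characterize when it must be zero.
- For outcomes of probability $1/2$, we prove that a nearly vacuous identified interval is NP-hard to distinguish from one of width $(\gamma+\eta)/T$.
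- We show that $\gamma$ is optimal unless P = NP, by giving a matching polynomial time test.

## 2 PRELIMINARIES

We condition throughout on the initial scene and the other actions. Under action $a\in\{0,1\}$, the later frames are $X_1^a,\dots,X_T^a$. We call this sequence *world $a$*. The outcome $Y_a\in\{0,1\}$ is a known function of $a$ and $X_T^a$. We observe the action $A$ and world $A$. With $\mu_a=\mathbb E Y_a$ and $\mu_1>0$, the target is

$$\psi=\mathbb E[Y_0\mid A=1,\,Y_1=1].$$

**Assumption 1 (Markov video).** Both actions have positive probability. Given $A=a$, the observed frames form a Markov chain on a finite set, with transition kernels $P_{a,t}$.

**Assumption 2 (Independent noise).** We have $X_t^a=F_t(a,X_1^a,\dots,X_{t-1}^a,U_t)$, where $A,U_1,\dots,U_T$ are independent.

**Discussion of these assumptions.** Ass. 2 is the usual structural model with independent errors (Pearl, 2009). Within a frame, it allows any dependence between the two worlds. It gives

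$$\psi=\mu_0+\operatorname{Cov}(Y_0,Y_1)/\mu_1. \tag{1}$$

Anonymous (2027) assumes that this covariance is zero.

A *mechanism* is a choice of $(F_t,U_t)$ that reproduces the kernels. It is *Markov* if $F_t$ uses only $a$, $X_{t-1}^a$ and $U_t$. Let $\mathcal I$ be the set of values of $\psi$ over mechanisms. It is an interval, since we can interpolate between two mechanisms by choosing one at random at each frame. Our upper bounds cover all mechanisms, and our lower bounds are attained by Markov ones. Every result therefore also holds with $\mathcal I$ restricted to Markov mechanisms.

A video law is *balanced* if $\mu_0=\mu_1=1/2$. In that case,

$$\psi=\Pr(Y_0=Y_1)=\tfrac12+2\operatorname{Cov}(Y_0,Y_1).$$

Algorithms receive the kernels as an explicit table of rational numbers.

**Stepwise couplings.** A coupling of the two worlds is *stepwise*, or bicausal, if each $X_t^a$ has law $P_{a,t}(X_{t-1}^a,\cdot)$ given the past of both worlds. Every mechanism has this property, even given all earlier noise. Define

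$$M_t^a=\mathbb E[Y_a\mid X_t^a],\qquad D_t^a=M_t^a-M_{t-1}^a,\qquad \sigma_{a,t}^2=\mathbb E(D_t^a)^2,$$

with $M_0^a=\mu_a$. Under a stepwise coupling, both $M^a$ are martingales in the joint filtration. Hence

$$\operatorname{Cov}(Y_0,Y_1)=\sum_t\mathbb E[D_t^0D_t^1]. \tag{2}$$

We write $L=\ln2$ and $\langle f,g\rangle=\int_0^1fg$.

## 3 HARD ENVIRONMENTS

### 3.1 LIMITATIONS OF SIMPLE EXAMPLES

Let each world pick a uniform decision time and toss a fair coin at that time. If the worlds make their picks at different frames, the picks are independent. The interval $\mathcal I$ then has width about $1/T$.

This example is easy to recognize, because stepwise couplings obey the same restriction. Its width can also be reduced by deciding the outcome with several biased coins.

### 3.2 CONSTRUCTION

We hide an NP-hard problem in the question of whether the picks are independent. The worlds first play a game that measures how well a mechanism can bring them together. We amplify the result until either some mechanism almost surely merges them or every mechanism almost surely leaves them apart. Worlds that stay apart choose nearly independent schedules of coin tosses.

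**Proposition 1 (Hard environments).** *Fix $\eta>0$ and $\varepsilon\in(0,1/2)$. For balanced laws under Ass. 1–2, it is NP-hard to distinguish $\mathcal I\supseteq[\varepsilon,1-\varepsilon]$ from $|\mathcal I|\le(\gamma+\eta)/T$. This holds even when a frame has $O(\log T)$ bits.*

See Sec. B for the proof. Unless P = NP, every polynomial time method whose bounds always contain $\mathcal I$ is therefore nearly vacuous on some laws that determine $\psi$ to within $1/T$.

The same holds for the kernel localized target of Anonymous (2027). That target averages $\psi$ over scenes, so it has the same interval when all scenes share one transition table.

## 4 METHODOLOGY

Sec. 4.1 describes what the frames identify. Sec. 4.2 gives a test that matches Prop. 1.

### 4.1 IDENTIFICATION

The quantity $\sigma_{a,t}^2$ is observable. It is the drop in the best mean squared error for predicting the outcome when frame $t$ arrives.

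**Proposition 2 (Timing bounds).** *Under Ass. 1–2, every mechanism satisfies*

$$|\operatorname{Cov}(Y_0,Y_1)|\le\sum_t\sigma_{0,t}\sigma_{1,t}.$$

*For each choice of sign, some Markov mechanism satisfies*

$$\pm\operatorname{Cov}(Y_0,Y_1)\ge0.7\sum_t\sigma_{0,t}^2\sigma_{1,t}^2.$$

*Thus $\psi$ is point identified if and only if $\sigma_{0,t}\sigma_{1,t}=0$ for all $t$, and then $\psi=\mu_0$.*

Sec. C contains the proof.

### 4.2 AN OPTIMAL TEST

The constant $\gamma$ comes from the function

$$\Phi(p)=-\max(p,1-p)\ln\max(p,1-p),\qquad \phi=-\Phi'.$$

The function $\Phi$ is concave, symmetric and 1-Lipschitz, and it vanishes at 0 and 1. For $u>1/2$, we have $\phi(u)=1+\ln u=-\phi(1-u)$. Therefore

$$\Phi(1/2)=L/2,\qquad \|\phi\|_2^2=1-L^2,\qquad \Phi(1/2)^2/\|\phi\|_2^2=\gamma/4.$$

**Proposition 3 (One frame inequality).** *If $M\in[0,1]$ has finite support and quantile function $q$, then*

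$$\Phi(\mathbb EM)-\mathbb E\Phi(M)\le\langle q,\phi\rangle.$$

We prove this in Sec. D and use it to turn a stepwise coupling into a mechanism.

**Proposition 4 (From couplings to mechanisms).** *For every $\eta>0$ there is $\varepsilon>0$ with the following property. Suppose a balanced Markov law with $T$ frames has a stepwise coupling with $\Pr(Y_0\ne Y_1)\le\varepsilon$. Then some Markov mechanism has $\operatorname{Cov}(Y_0,Y_1)\ge(\gamma-\eta)/(4T)$.*

Our test minimizes $\Pr(Y_0\ne Y_1)$ and $\Pr(Y_0=Y_1)$ separately over stepwise couplings. It reports a wide interval when both minima are small.

**Theorem 5 (Sharp threshold).** *For balanced laws under Ass. 1–2, consider distinguishing*

$$\mathcal I\supseteq[\varepsilon,1-\varepsilon]\qquad\text{from}\qquad|\mathcal I|\le c/T.$$

*(i) If $c<\gamma$, the problem is solvable in polynomial time for all sufficiently small $\varepsilon>0$, depending only on $c$.*

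*(ii) If $c>\gamma$, the problem is NP-hard for every fixed $\varepsilon\in(0,1/2)$. Here $T$ is taken large enough that the two cases are disjoint.*

Both results are proved in Sec. E.

## 5 CONCLUSION

With independent noise across frames, the timing of a Markov video can justify the assumption of independent potential outcomes. For balanced laws, the width below which an interval can be efficiently told apart from a nearly vacuous one is $\gamma/T$, unless P = NP.

## 6 LIMITATIONS AND FUTURE WORK

Ass. 2 is itself untestable, and it excludes hidden conditions that persist across frames. We use the law of the intermediate frames but do not condition on their values in the query video. The hard environments are artificial, and physical dynamics may be easier. We also leave open the threshold at a fixed $\varepsilon$ that is not small.

## REFERENCES

Anonymous. Causal attribution from video via counterfactual estimation. Submitted to *ICLR*, 2027.

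J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko. Causal transport in discrete time and applications. *SIAM Journal on Optimization*, 27, 2017.

S. G. Bobkov. Isoperimetric problem for uniform enlargement. *Studia Mathematica*, 123, 1997.

J. L. Carter and M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18, 1979.

R. Cleve, P. Høyer, B. Toner, and J. Watrous. Consequences and limits of nonlocal strategies. In *Conference on Computational Complexity*, 2004.

A. P. Dawid, M. Humphreys, and M. Musio. Bounding causes of effects with mediators. *Sociological Methods & Research*, 53, 2024.

G. Demuru, M. Musio, and A. P. Dawid. Bounding the probability of causation for general outcomes, with covariates and mediators. arXiv:2612.13511, 2026.

N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.

J. Lally, M. Kazemi, and N. Paoletti. Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210, 2026.

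E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

R. M. Roth and K. Viswanathan. On the hardness of decoding the Gale–Berlekamp code. *IEEE Transactions on Information Theory*, 54, 2008.

J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

Z. Tian and P. Wu. Semiparametric efficient inference for the probability of necessary and sufficient causation. *Statistics in Medicine*, 44, 2025.

L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti. Efficient computation of counterfactual bounds. *International Journal of Approximate Reasoning*, 171, 2024.

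L. Zhou and X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307, 2026.

## A RELATED WORK

**Bounds from mediators.** Dawid et al. (2024) solve binary chains. There, mediators unobserved in the query never raise the lower bound on the probability of causation. Demuru et al. (2026) allow general outcomes with one binary mediator. Lally et al. (2026) bound counterfactual transitions given an observed transition.

Zhou & Sun (2026) give a polynomial time algorithm for chains with a complete factual record, and name partial records as an extension. Prop. 1 shows that this extension is hard even to approximate. Compared with Zaffalon et al. (2024), we obtain a nearly maximal gap on a chain, together with a matching algorithm.

**Borrowed techniques.** The recursion for stepwise couplings is standard in causal transport (Backhoff et al., 2017). Sec. B uses an XOR game (Cleve et al., 2004), amplification near an unstable fixed point (Moore & Shannon, 1956; Valiant, 1984), and universal hashing (Carter & Wegman, 1979). Its series rule parallels the product formula of Dawid et al. (2024).

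The upper bound in Prop. 2 is a discrete Kunita–Watanabe inequality. Lemma 7 is in the spirit of change of measure estimates for BMO martingales (Kazamaki, 1994). Reducing inequalities like Prop. 3 to a product inequality is an idea from isoperimetry (Bobkov, 1997).

## B PROOF OF PROP. 1

For $B\in\{\pm1\}^{n\times n}$, let

$$\|B\|=\max_{\alpha,\beta\in\{\pm1\}^n}\sum_{i,j}B_{ij}\alpha_i\beta_j.$$

Given $B$ and an integer $1\le\Lambda\le n^2$, deciding whether $\|B\|\ge\Lambda$ is NP-complete (Roth & Viswanathan, 2008). Call this the *yes* case. We may assume that $n$ is large.

We describe the video law as a randomized program with a fixed sequence of steps. A frame is the memory content after a step. Both worlds run the same program, with $a$ stored in memory. We use polynomially many steps and $O(\log n)$ bits of memory, so the table can be written in polynomial time.

### B.1 Modules

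A *module* reads an input sign, *announces* some symbols, and writes an output sign. Announced symbols are not stored. It has *value $p$* if the following hold.

- **(S)** Under every mechanism, given all earlier noise, different inputs lead to a different announcement or output with probability at least $p$.
- **(C)** Under some Markov implementation, announcements always agree and equal inputs give equal outputs. Different inputs give different outputs with probability $p$.

**Lemma 6.** *There is a module of value $\frac12-\frac{\|B\|}{2n^3}$.*

*Proof.* Use four steps.

1. On input $+1$, draw $i\in[n]$ uniformly. Otherwise do nothing.
2. On input $-1$, draw $j\in[n]$ uniformly. Otherwise do nothing.
3. Draw a fair sign, called $\alpha$ on input $+1$ and $\beta$ on input $-1$.
4. Draw and announce a uniform $l\in[n]$. On input $+1$, output $B_{il}\alpha$. On input $-1$, output $\beta$ if $l=j$, and $+1$ otherwise.

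Condition on the earlier noise and suppose the inputs differ. Then $i$ and $j$ are independent and uniform. For fixed noise in step 3, $\alpha$ is a function of $i$ and $\beta$ is a function of $j$. Hence $\mathbb E[B_{ij}\alpha\beta]\le\|B\|/n^2$.

The worlds agree in step 4 only if they draw a common $l$ at which the two output rules agree. The fraction of such $l$ is

$$\frac12+\frac1{2n}\Big(B_{ij}\alpha\beta+\alpha\sum_{l\ne j}B_{il}\Big).$$

The last term has mean zero because $\alpha$ is fair given $(i,j)$. This proves (S).

For (C), use common noise in every step. Set $\alpha=\xi\alpha_i^*$ and $\beta=\xi\beta_j^*$, where $\xi$ is a fair sign and $(\alpha^*,\beta^*)$ attains $\|B\|$. □

We need three further constructions.

- **Erasure.** Announce a Bernoulli($\theta$) coin. Output the input if it shows 1, and $+1$ otherwise. The value is $\theta$.
- **Series.** Feed the output of one module to another. The values multiply.
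- **Parallel.** Run a module of value $p$ eleven times on the same input. Announce a uniform subset of the runs and output the product of their outputs. The value is $\frac12(1-(1-p)^{11})$.

In each case (C) follows by using common noise. For (S), condition on the noise before each run, and note that a differing announcement already counts as a difference. In the parallel rule, all runs agree with probability at most $(1-p)^{11}$. Two distinct output vectors have different products on half of the subsets.

### B.2 Amplification

Let $p^\circ=\frac12-\frac{\Lambda-1/2}{2n^3}\in[\frac14,\frac12]$. Follow Lemma 6 by erasure with $\theta=1/(4p^\circ)$. The value is at most $\frac14-\frac1{8n^3}$ in the yes case and at least $\frac14+\frac1{8n^3}$ otherwise.

Put two copies of a module in series, apply the parallel rule, and erase. Since $(15/16)^{11}<1/2$, we can in this way turn value $p$ into

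$$G(p)=\frac14\cdot\frac{1-(1-p^2)^{11}}{1-(15/16)^{11}}.$$

This map is increasing, with $G(1/4)=1/4$ and $G'(1/4)>1.4$. Fix a rational $\rho\in(0,1/8)$ such that $G'\ge4/3$ within $\rho$ of $1/4$. After $O(\log n)$ rounds, the value is at most $\frac14-\rho$ in the yes case and at least $\frac14+\rho$ otherwise. Each round multiplies the length by a constant and adds a constant number of bits.

Now put $R=O(\log n)$ copies in series. For suitable $R$, the value is at least $\nu=(\frac14+\rho)^R$ in the no case and at most $\nu/n^2$ in the yes case.

Run this module $\lceil n/\nu\rceil$ times on input $2a-1$, announcing every output. In the yes case, some Markov mechanism makes all announcements agree with probability at least $1-2/n$. In the no case, they all agree with probability at most $e^{-n}$ under every mechanism.

### B.3 Digests and nearly independent draws

Insert one extra step after every announcement. Let $T_0=n^{O(1)}$ be the resulting length, and let $m$ be the least power of 16 with $m\ge T_0$. Let $\mathbb F$ and $\mathbb K$ be fields of sizes $m^5$ and $m^{5/4}$. Regard announced symbols as elements of $\mathbb F$.

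The extra steps maintain a *digest* $(r,h)\in\mathbb F^2$, initially zero. After an announcement $o$, draw $r'\in\mathbb F$ uniformly and replace the digest by

$$(r',\ r+hr'+o\,r'^2).$$

No extra step lies between the four steps of Lemma 6, so the arguments above are unaffected.

If the triples $(r,h,o)$ differ, the new digests agree only when $r'$ is a root of a nonzero polynomial of degree at most two. In the no case, the final digests therefore agree with probability at most

$$e^{-n}+2T_0/m^5=o(m^{-3}). \tag{3}$$

Identify the final digest with a polynomial $\pi$ of degree at most 7 over $\mathbb K$. We draw a uniform symbol from $[m]$ as follows. First draw $x\in\mathbb K$ uniformly. Then pass through a window of frames indexed by $\mathbb K^2$. Draw the symbol at frame $(x,\pi(x))$, and do nothing at the other frames.

Worlds with different digests choose the same frame with probability at most $7m^{-5/4}$. Otherwise their symbols are independent. Given the past, each pair of values thus has probability at most $m^{-2}(1+7m^{-1/4})$.

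We draw five symbols in turn. When the digests differ, their joint law in the two worlds is pointwise at most $1+o(1)$ times the uniform law.

### B.4 Deciding the outcome

A *plan* consists of a bit $b$ and factors $y_1,\dots,y_k\in[1/2,1]$ with product $1/2$. Toss $i$ fixes a still undecided outcome at $b$ with probability $1-y_i$. If no toss fixes it, the outcome is $1-b$. Every plan gives a fair outcome.

Let $q_i$ be the expected conditional quantile function of the martingale increment at toss $i$. The outcome is still undecided with probability $y_1\cdots y_{i-1}$, and the two possible increments then differ by $y_{i+1}\cdots y_k$. For $b=1$, this gives

$$q_i(u)=\frac{\mathbb 1\{u>y_i\}-1+y_i}{2y_i}.$$

For $b=0$, the function is $-q_i(1-u)$. For a random plan with an independent fair bit $b$, put $Q=\mathbb E\sum_iq_i$. Then $Q(1-u)=-Q(u)$, and

$$Q(u)=\frac14\,\mathbb E\sum_i\frac{\mathbb 1\{y_i<u\}}{y_i}\qquad(u>1/2). \tag{4}$$

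Let $c_0=L/(2(1-L^2))$. Cut $[0,L]$ at $j$ independent uniform points, where

$$\Pr(j=0)=2c_0(1-L),\qquad \Pr(j=\ell)=\frac{2c_0L^\ell}{(\ell+1)!}\quad(\ell\ge1).$$

These probabilities sum to one. A piece of length $x$ supplies the factor $y=e^{-x}$. On $(0,L)$, the lengths have intensity

$$\sum_{\ell\ge1}\frac{2c_0L^\ell}{(\ell+1)!}\cdot\frac{(\ell+1)\ell(L-x)^{\ell-1}}{L^\ell}=4c_0e^{-x}.$$

The factors thus have intensity $4c_0\,dy$ on $(1/2,1)$, plus an atom $2c_0(1-L)$ at $1/2$. Eq. (4) gives $Q=c_0\phi$, so $\|Q\|_2^2=\gamma/4$.

The function $\sum_iq_i$ is bounded by the number of factors and is $L^2$ continuous in them. By truncation and rounding, we can therefore use a uniform choice from a finite list of plans with

$$\|Q\|_2^2\le(\gamma+\eta/2)/4.$$

We take the factors rational, the list closed under flipping $b$, and its size a power of two. Padding with factors 1 gives all plans a common length $k$. The list depends only on $\eta$.

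The five symbols encode a uniform start $\tau\in[m^3]$, a uniform spacing $d\in[m]$, and a uniform plan. Toss $i$ occurs at frame $\tau+id$ of a final window. The law is balanced, and

$$T=T_0+O(m^{5/2})+m^3+km=(1+o(1))m^3.$$

**Yes case.** Common noise gives $Y_0=Y_1$ whenever the digests agree. If world 0 instead uses the plan with $b$ flipped, we get $Y_0\ne Y_1$ on that event. Hence $\mathcal I\supseteq[2/n,1-2/n]$.

**No case.** Condition on all noise before the final window, and use primes for world 1. Both outcomes are still fair. By Eq. (2), only frames at which both worlds toss contribute to the covariance.

Suppose there is exactly one such frame, holding tosses $i$ and $j$. The worlds are independent before it. The quantile coupling maximizes covariance, so the contribution is at most $\langle q_i,q_j'\rangle$. This number is nonnegative, since both functions are nondecreasing with integral zero.

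Two common frames require $d/d'$ to be a ratio of integers in $[k]$. Call this event $E$. In every case, the conditional covariance is at most

$$\sum_{i,j}\mathbb 1\{\tau+id=\tau'+jd'\}\big(\langle q_i,q_j'\rangle+\mathbb 1_E\big).$$

Under independent uniform symbols, this nonnegative quantity has mean at most $m^{-3}(\|Q\|_2^2+k^4/m)$. Eq. (3) and the pointwise bound of Sec. B.3 now give

$$\operatorname{Cov}(Y_0,Y_1)\le\frac{\gamma+\eta/2+o(1)}{4T}.$$

Replacing $Y_0$ by $1-Y_0$ only flips its bit $b$, so the same bound holds for $-\operatorname{Cov}(Y_0,Y_1)$. Thus $|\mathcal I|\le(\gamma+\eta)/T$ for large $n$. □

## C PROOF OF PROP. 2

**Lemma 7 (Tilting).** *Let $g_t^a$ be a function of $(X_{t-1}^a,X_t^a)$ with mean zero given $X_{t-1}^a$. Suppose*

$$b_t^a:=\mathbb E[g_t^aD_t^a\mid X_{t-1}^a]\ge\mathbb E[(g_t^a)^2\mid X_{t-1}^a].$$

*Let $\xi$ have mean zero and variance $\lambda>0$, with $1+\xi g_t^a\ge0$ always. Suppose also that, for all $t$ and all pairs of frames,*

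$$R_t:=\lambda^2\sum_{j>t}\mathbb E[b_j^0\mid X_t^0]\,\mathbb E[b_j^1\mid X_t^1]\le\tfrac1{16}.$$

*Then some Markov mechanism has $\operatorname{Cov}(Y_0,Y_1)\ge0.7\lambda\sum_t\mathbb Eb_t^0\,\mathbb Eb_t^1$.*

*Proof.* At frame $t$, share a fresh copy $\xi_t$ of $\xi$. World $a$ moves by the kernel $(1+\xi_tg_t^a)P_{a,t}$, using private noise. Averaging over $\xi_t$ recovers $P_{a,t}$. The joint kernel has density $1+Z_t\ge0$ relative to the product kernel, where $Z_t=\lambda g_t^0g_t^1$.

Put $v_t=\lambda^2b_t^0b_t^1$. Let $\widetilde R_t$ be the expectation of $\sum_{j>t}v_j$ under this mechanism, given both frames at time $t$. By Eq. (2), the covariance is $\widetilde R_0/\lambda$.

Let $f(r)=0.7r+0.8r^2$, so that $0\le f'\le0.8$ on $[0,1/16]$. We prove $\widetilde R_t\ge f(R_t)$ by backward induction. Both sides vanish at $T$.

Fix the frames at time $t-1$, and take moments under the product kernel. Let $R_t$ have mean $r$ and variance $w$. Then $R_{t-1}=v_t+r$, while $Z_t$ has mean zero and variance at most $v_t$. Therefore

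$$\begin{aligned}\widetilde R_{t-1}&\ge v_t+\mathbb E[(1+Z_t)f(R_t)]\\&\ge v_t+f(r)+0.8w-0.8\sqrt{v_tw}\\&=f(r)+0.8v_t+0.2(\sqrt{v_t}-2\sqrt w)^2\\&\ge f(r+v_t).\end{aligned}$$

In particular, $\widetilde R_0\ge0.7R_0$. □

The upper bound in Prop. 2 follows from Eq. (2) and Cauchy–Schwarz. For the lower bound, take $g=D$ and a fair sign $\xi$. The remaining variance of a binary outcome is at most $1/4$, so $R_t\le1/16$. Replacing $Y_0$ by $1-Y_0$ gives the negative sign. The identification claim follows from Eq. (1). □

## D PROOF OF PROP. 3

By the layer cake formula and symmetry,

$$\langle q,\phi\rangle=\int_0^1\Phi(\Pr(M>x))\,dx.$$

Hence $\mathcal J(M)=\mathbb E\Phi(M)+\langle q,\phi\rangle$ is concave in the law of $M$. Among laws on a given finite set with a given mean, it is minimized by one with at most two atoms.

Let the atoms be $x\le y$, with mass $p$ at $y$. Then

$$\mathcal J=(1-p)\Phi(x)+p\Phi(y)+(y-x)\Phi(p).$$

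The law with masses $1-y,\ y-x,\ x$ at $0,\ p,\ 1$ has the same mean and the same $\mathcal J$. Reduce to two atoms once more. A single atom gives equality. Otherwise one atom is 0 or 1, and by symmetry we may take it to be 0. It remains to show

$$\Phi(xy)\le x\Phi(y)+y\Phi(x).$$

This says that $h(u)=e^u\Phi(e^{-u})$ is subadditive on $[0,\infty)$. We have $h(u)=u$ for $u\le L$, and

$$h(u)=1-\sum_{j\ge1}\frac{e^{-ju}}{j(j+1)}\qquad(u\ge L).$$

The right derivative at $L$ is $\sum_{j\ge1}2^{-j}/(j+1)<1$. Thus $h$ is concave with $h(0)=0$, which implies subadditivity. □

## E PROOF OF PROP. 4 AND THM. 5

### E.1 Proof of Prop. 4

Since $\gamma<1$, we may assume that every Markov mechanism has covariance at most $1/(4T)$. Fix a small $\delta>0$ and let $\varepsilon\le\delta$. Constants $C$ depend only on $\delta$.

Comparisons between the worlds use the given stepwise coupling. Let $s_t^a$ and $e_t$ be the conditional standard deviations of $D_t^a$ and $D_t^0-D_t^1$, given the joint past. Then $s_t^a$ depends only on $X_{t-1}^a$, and

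$$|s_t^0-s_t^1|\le e_t,\qquad\sum_t\mathbb Ee_t^2=\mathbb E(Y_0-Y_1)^2\le\varepsilon.$$

**Step 1 (quiet frames).** Apply Lemma 7 with

$$g_t^a=\mathbb 1\{s_t^a\le\delta\}\big((D_t^a)_+-\mathbb E[(D_t^a)_+\mid X_{t-1}^a]\big).$$

Take $\lambda=1/(2\delta)$ and a mean zero $\xi\in\{-1,\lambda\}$. The hypotheses hold because $-\delta\le g_t^a\le1$ and

$$b_t^a=\mathbb 1\{s_t^a\le\delta\}\,\mathbb E[(D_t^a)_+^2\mid X_{t-1}^a]\le\delta^2,$$

which gives $R_t\le\lambda^2\delta^2/4=1/16$. The lemma and Cauchy–Schwarz yield $\sum_t\min_a\mathbb Eb_t^a\le\sqrt\delta$.

If $s_t^0\le\delta/2$ and $s_t^1>\delta$, then $s_t^0\le e_t$. Also, $(D_t^0)_+^2\le2(D_t^1)_+^2+2(D_t^0-D_t^1)^2$. Hence

$$\mathbb E\big[\mathbb 1\{s_t^0\le\delta/2\}(D_t^0)_+^2\big]\le2\min_a\mathbb Eb_t^a+3\mathbb Ee_t^2.$$

Complementing both outcomes gives the same estimate for negative parts. Altogether,

$$\sum_t\mathbb E\big[\mathbb 1\{s_t^0\le\delta/2\}(s_t^0)^2\big]\le4\sqrt\delta+6\varepsilon. \tag{5}$$

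**Step 2 (crowded frames).** Let $H=\{t:\max_a\sigma_{a,t}^2>1/(\delta T)\}$, so $|H|\le\delta T/2$. Prop. 2 and Cauchy–Schwarz give $2\sum_{t\in H}\sigma_{0,t}\sigma_{1,t}\le\sqrt\delta$. Since $\sum_t(\sigma_{0,t}-\sigma_{1,t})^2\le\varepsilon$,

$$\sum_{t\in H}\sigma_{0,t}^2\le\sqrt\delta+\varepsilon. \tag{6}$$

**Step 3 (active frames).** Put $I_t^a=\mathbb 1\{t\notin H,\ s_t^a>\theta\}$. For uniform $\theta\in[\delta/4,\delta/2]$, the expected number of $t$ with $I_t^0\ne I_t^1$ is at most

$$16\delta^{-2}\sum_t\mathbb E[e_t(s_t^0+s_t^1)]\le C\sqrt\varepsilon.$$

Fix a $\theta$ that meets this bound.

Let $K=\lceil\delta^{-3}\rceil$, and let $J_t^a$ retain only the first $K$ ones of $I_t^a$. Since $\mathbb E\sum_tI_t^0\le4/\delta^2$, the variance after the $K$th active frame is at most $1/(\delta^2K)\le\delta$. With Eqs. (5) and (6), this gives

$$\sum_t\mathbb E[(1-J_t^0)(s_t^0)^2]\le13\sqrt\delta. \tag{7}$$

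**Step 4 (the mechanism).** We share a smoothed rank of the increment. Set $\omega=\delta/K$, and let $N$ be independent standard Laplace noise. Given $X_{t-1}^a$, let $z_t^a$ be the quantile function of $D_t^a+\omega N$. The rank of this variable is uniform. Given the transition, the rank has density

$$\kappa_t^a(u)=\frac{\ell(z_t^a(u),D_t^a)}{\mathbb E[\ell(z_t^a(u),D_t^a)\mid X_{t-1}^a]},\qquad \ell(z,d)=e^{(|z|-|z-d|)/\omega}.$$

On $\mathbb R\times[-1,1]$, the function $\ell$ is Lipschitz and lies in $[e^{-1/\omega},e^{1/\omega}]$. Moreover, $\|z_t^0-z_t^1\|_1\le e_t$, by the quantile formula for the Wasserstein distance. It follows that

$$\kappa_t^a\le C,\qquad\mathbb E\big[\|\kappa_t^0-\kappa_t^1\|_1\mid\text{joint past}\big]\le Ce_t. \tag{8}$$

Now put $g_t^a(u)=J_t^a(\kappa_t^a(u)-1)$. Share independent uniforms $u_t$, and let world $a$ move by $(1+g_t^a(u_t))P_{a,t}$ using private noise. This is a mechanism, because $g_t^a$ has mean zero both over the next frame and over $u$.

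**Step 5 (orthogonal expansion).** For nonempty $S\subseteq[T]$, define, under the video law,

$$f_S^a(u_1,\dots,u_T)=\mathbb E\Big[(Y_a-\tfrac12)\prod_{t\in S}g_t^a(u_t)\Big].$$

Given the shared uniforms, the worlds are independent and $Y_a-\frac12$ has mean $\sum_Sf_S^a$. Terms with different $S$ are orthogonal in $L^2([0,1]^T)$. Our mechanism therefore has

$$\operatorname{Cov}(Y_0,Y_1)\ge\sum_S\|f_S^0\|_2^2-\max_S\|f_S^0\|_\infty\sum_S\|f_S^0-f_S^1\|_1.$$

For $t\in S$, the definition of $H$ gives $\|f_S^0\|_\infty\le C\Pr(J_t^0=1)\le C/T$.

Along each path, at most $2^K$ sets contribute, each by at most $C$. When $I^0=I^1$ and $Y_0=Y_1$, we telescope the products and use Eq. (8). Thus

$$\sum_S\|f_S^0-f_S^1\|_1\le C\Big(\Pr(I^0\ne I^1)+\varepsilon+\sum_t\mathbb E[J_t^0e_t]\Big)\le C\sqrt\varepsilon.$$

Keeping only singletons and applying Cauchy–Schwarz, we obtain

$$T\operatorname{Cov}(Y_0,Y_1)\ge\frac{\big(\sum_t\langle f_{\{t\}}^0,\phi\rangle\big)^2}{1-L^2}-C\sqrt\varepsilon. \tag{9}$$

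**Step 6 (the singletons).** Let $q_t$ be the conditional quantile function of $D_t^0$, and put

$$\tilde q_t^a(u)=\mathbb E[D_t^a\kappa_t^a(u)\mid X_{t-1}^a].$$

Then $f_{\{t\}}^0=\mathbb E[J_t^0\tilde q_t^0]$. Since $|\phi|\le1$ and $\mathbb E|N|=1$,

$$\langle\tilde q_t^0,\phi\rangle\ge\langle z_t^0,\phi\rangle-\omega\ge\langle q_t,\phi\rangle-2\omega.$$

Set $\zeta=\delta^{1/4}$ and $\Psi(p)=\int_0^1\Phi(\zeta w+(1-\zeta)p)\,dw$. Then $|\Psi-\Phi|\le\zeta$, and $\Psi'$ is $(2/\zeta)$-Lipschitz. Consider the gap

$$\Psi(M_{t-1}^0)-\mathbb E[\Psi(M_t^0)\mid X_{t-1}^0].$$

It is at most $(s_t^0)^2/\zeta$ by Taylor's theorem. It is also at most $\langle q_t,\phi\rangle$, by Prop. 3 applied for each $w$. The expected gaps sum to at least $L/2-2\zeta$.

Use the first bound when $J_t^0=0$ and the second when $J_t^0=1$. By Eq. (7),

$$\sum_t\langle f_{\{t\}}^0,\phi\rangle\ge\frac L2-2\zeta-\frac{13\sqrt\delta}{\zeta}-2K\omega\ge\frac L2-17\delta^{1/4}.$$

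Insert this in Eq. (9). Choosing $\delta$ small and then $\varepsilon$ small gives covariance at least $(\gamma-\eta)/(4T)$.

**Step 7 (a Markov mechanism).** By Eq. (2), our mechanism has covariance $\sum_t\mathbb E[J_t^0J_t^1\langle\tilde q_t^0,\tilde q_t^1\rangle]$, with expectation under its own law. Replacing $J$ by $I$ makes it Markov. Joint histories with $J_t^0J_t^1=1$ keep their probabilities, since neither world has yet been cut off.

The added terms are nonnegative. Indeed, the Laplace location family has monotone likelihood ratio, so each $\tilde q_t^a$ is nondecreasing with integral zero. The covariance therefore does not decrease. □

### E.2 Proof of Thm. 5

Part (ii) is Prop. 1. For (i), fix $0<\eta<\gamma-c$. Take $\varepsilon$ so small that Prop. 4 applies with $3\varepsilon$.

The minimum of $\Pr(Y_0\ne Y_1)$ over stepwise couplings satisfies a backward recursion. For each time and pair of frames, it solves one transportation problem whose costs are the next values. The recursion is nonexpansive in the supremum norm. Rounding at each stage therefore computes the minimum within $\varepsilon$ in polynomial time. Do the same for $\Pr(Y_0=Y_1)$.

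Report a wide interval if both computed values are at most $2\varepsilon$. This happens whenever $\mathcal I\supseteq[\varepsilon,1-\varepsilon]$, since mechanisms are stepwise couplings.

Conversely, if it happens, both minima are at most $3\varepsilon$. Prop. 4, applied to $Y_0$ and to $1-Y_0$, then gives $|\mathcal I|\ge(\gamma-\eta)/T>c/T$. □
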